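# Sharp Rates for Instrumental Variable Regression with Learned Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental variable (IV) regression with learned features fits two function classes, one on the treatment and one on the instrument. The error bound of Xu et al. (2021) for deep feature IV (DFIV), and the localized bounds available under the same assumptions, charge the instrument class at least its nonparametric regression rate. We show that this cost can be avoided by regressing differences of candidate structural functions on the instrument. Under the assumptions of Xu et al., the worst-case Rademacher complexity of the instrument class then enters the error linearly, up to logarithms, instead of through its square root. For classes with entropy exponents $p$ and $q$, sample sizes $m$ and $n$, and a fixed ill-posedness constant, we prove that the minimax rate is
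$$\min(m,n)^{-1/(2+\min(p,q))}+m^{-1/\max(p,q)}.$$
For $q\neq2$ we also find the exact dependence on the ill-posedness constant, and the rate under Hölder stability. DFIV itself does not attain these rates.

## 1 Introduction

Regressing an outcome on a treatment does not reveal the treatment's effect when a hidden variable drives both. People who study longer earn more, for instance, but ability may explain part of the difference. An instrument, such as distance to a college, shifts the treatment and has no other route to the outcome. The structural function $f_0$ then solves $Tf_0=\mathbb E[Y\mid Z]$, where $T$ is conditional expectation given the instrument $Z$. Since $T$ is unknown, a basic question is how well it must be learned.

Two-stage methods answer by regression. Sieve and kernel methods use fixed features (Newey and Powell, 2003; Singh et al., 2019), and their optimal rates are known under link conditions (Chen and Reiss, 2011; Meunier et al., 2024). DFIV learns the features. For bounded, well-specified models with ill-posedness constant $\tau$, Xu et al. (2021) prove
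$$\|\hat f-f_0\|\lesssim\tau\big(\hat{\mathfrak R}_1+\hat{\mathfrak R}_2+\min(m,n)^{-1/2}\big)^{1/2},\tag{1}$$
where $\hat{\mathfrak R}_1,\hat{\mathfrak R}_2$ are the Rademacher complexities of the two loss classes. Kim et al. (2025) obtain fast rates for DFIV on Besov classes, which are optimal when $T$ is maximally smoothing. Their stage 1 term is the rate for estimating $Tf$ by regression.

Adversarial methods replace stage 1 with a maximum over test functions. The general bounds of Dikkala et al. (2020, Theorem 1) and Bennett et al. (2023) involve the critical radius of the test class. For an instrument class with entropy $v^{-q}$, both lines of work therefore leave a projected error of at least $m^{-1/(2+q)}$ in the worst case.

Smaller first-stage costs are known under additional structure. They arise in linear models (Chen et al., 2020), and for gradients of smooth parametric models when $q<2$ (El Khoury et al., 2026). Ghassami et al. (2025) obtain a second-order cost given an estimate of the whole operator $T$. Dikkala et al. (2020, Theorem 2) obtain a bound linear in Rademacher complexities if the *normalized* functions $T(f-f_0)/\|T(f-f_0)\|$ lie in a bounded span of the test class. None of these conditions follows from the assumptions behind (1).

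We propose *contrast IV regression* (CIV), which needs only those assumptions. Our results are as follows.

- **A general bound** (Theorem 1 and Corollary 1). An instrument class of worst-case Rademacher complexity $\mathfrak R$ costs $\tau^2\mathfrak R$, up to logarithms. This is the square of the cost $\tau\sqrt{\mathfrak R}$ given by (1).
- **The minimax rate** (Theorem 2). We match upper and lower bounds in $m$, $n$ and $\tau$ for classes of polynomial entropy. The structural function can be estimated polynomially faster than the first-stage regression rate.
- **A lower bound for DFIV** (Proposition 2). DFIV can have error of order $m^{-1/(2+q)}$ with only two candidate features, so the improvement requires a change of estimator.

CIV uses several existing ideas. Attaching a test function to each pair of candidates goes back to Yatracos (1985), and Xie and Jiang (2021) use a related device for value functions. Our stage 2 criterion is a two-sample form of that of Dikkala et al. (2020). Our stage 1 lemma is a localized version of the low-noise phenomenon studied by Srebro et al. (2010).

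Section 2 gives the setting, Section 3 the method, and Section 4 the resulting rates. The appendices contain the formal statements and all proofs.

## 2 Preliminaries

### 2.1 Problem Setting

The model is $Y=f_0(X)+\varepsilon$ with $\mathbb E[\varepsilon\mid Z]=0$. We observe $m\ge3$ i.i.d. copies of $(X,Z)$ and, independently, $n$ i.i.d. copies of $(Y,Z)$. Put $N=\min(m,n)$ and $Tf=\mathbb E[f(X)\mid Z]$. Unmarked norms are population $L_2$ norms, so $\|Tf\|\le\|f\|$. We are given classes $\mathcal F$ and $\mathcal G$ of $[-1,1]$-valued functions of $X$ and $Z$, respectively.

**Assumption 1.** $|Y|\le1$, $f_0\in\mathcal F$, and $Tf\in\mathcal G$ for all $f\in\mathcal F$.

**Assumption 2.** For some $\tau\ge1$ and $\alpha\in(0,1]$, every $f\in\mathcal F$ satisfies $\|f-f_0\|\le\tau\|T(f-f_0)\|^\alpha$.

The case $\alpha=1$ is the condition used in (1). Smaller $\alpha$ admits mildly ill-posed problems, for which the constant in (1) is infinite. As usual, we take suprema and minimizers to be measurable.

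### 2.2 Two-Stage Regression with Learned Features

DFIV writes $f=u^\top\psi(x)$. For each feature map $\psi$, stage 1 fits $\psi(X)$ by least squares over functions $V\phi(Z)$, giving $\hat g_\psi$. Stage 2 chooses $(u,\psi)$ to minimize the empirical mean of $(Y-u^\top\hat g_\psi(Z))^2$.

Xu et al. assume $|Y|,\|u\|\le M$, that $\psi$ and $V\phi$ take values in the unit ball, and that both stages are well specified. After rescaling to $M=1$, this gives Assumption 1 with $\mathcal F=\{u^\top\psi\}$ and $\mathcal G=\{u^\top V\phi\}$.

### 2.3 Complexity of the Classes

For a class $\mathcal C$, let $H_{\mathcal C}(v)$ be the logarithm of its $v$-covering number in the metric $\max_{i\le m}|c(w_i)-c'(w_i)|$, maximized over the points $w_1,\dots,w_m$. Centers are taken in $\mathcal C$. This is at most the sup-norm entropy. Fix $\delta\in(0,1)$ and define
$$J_{\mathcal C}(a)=\int_0^a\min\Big\{1,\sqrt{H_{\mathcal C}(v)/m}\Big\}\,dv,\qquad \rho_{\mathcal C}(\eta)=\eta+\sqrt{\frac{H_{\mathcal C}(\eta)+\log(8/\delta)}{N}}.$$
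Optimized over $\eta$, the quantity $\rho_{\mathcal C}$ is the usual regression rate. The quantity $J_{\mathcal C}(1)$ behaves like a global Rademacher complexity. Splitting the integral at $\eta$ gives $J_{\mathcal C}(1)\le\rho_{\mathcal C}(\eta)$.

## 3 CIV Algorithm

To distinguish candidates $f$ and $f'$, it suffices to know $Th$ to constant relative accuracy, where $h=f-f'$ is their *contrast*. When $\alpha=1$ and one candidate is $f_0$, the regression of $h(X)$ on $Z$ has signal at least $\|h\|/\tau$ and noise at most $\|h\|$. The ratio does not deteriorate as the candidates approach each other. Fitting $f$ and $f'$ separately loses this advantage, because least squares over a nonlinear class is not linear in the response.

Take three disjoint blocks of the $(X,Z)$ sample, each of size $k=\lfloor m/3\rfloor\ge m/5$, with empirical means $P^{(1)},P^{(2)},P^{(3)}$. Let $\tilde P$ be the empirical mean of the $(Y,Z)$ sample. Fix $\eta\in(0,1]$.

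**Stage 1 Regression.** This stage builds a finite dictionary $\mathcal I$ of instruments, in one of two ways.

*Option A* is intended for a rich instrument class. Fix a class $\mathcal G'$ of $[-1,1]$-valued functions such that $\inf_{g\in\mathcal G'}\|Tf-g\|\le b$ for all $f\in\mathcal F$. The default is $\mathcal G'=\mathcal G$ and $b=0$. Let $\mathcal F_\eta$ be a smallest $\eta$-net of $\mathcal F$ in the maximum metric on block 1. Set
$$\hat g_h\in\arg\min_{g\in\mathcal G'-\mathcal G'}P^{(2)}\big(h(X)-g(Z)\big)^2,\qquad \mathcal I=\{\hat g_h:h\in\mathcal F_\eta-\mathcal F_\eta\}.$$

*Option B* is intended for a small instrument class. Let $\mathcal G_\eta$ be a smallest $\eta$-net of $\mathcal G$ on block 1, and set $\mathcal I=\mathcal G_\eta-\mathcal G_\eta$.

**Stage 2 Regression.** Return
$$\hat f\in\arg\min_{f\in\mathcal F}\max_{g\in\mathcal I}\hat L(f,g),\qquad \hat L(f,g)=\tilde P[Yg(Z)]-P^{(3)}[f(X)g(Z)]-\tfrac14P^{(3)}[g(Z)^2].$$
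Both this minimization and the one defining $\hat g_h$ need only be solved to within $1/m$.

**Computational Complexity and Convergence.** Like (1), our guarantees concern global minimizers. The nets may be exponentially large, and we make no claim of computational efficiency. Theorem 1 in Appendix A shows that, for $\alpha=1$ and with probability at least $1-\delta$,
$$\text{Option A:}\qquad\|\hat f-f_0\|\le C\tau\big(\rho_{\mathcal F}(\eta)+b\big)+C\tau^2J_{\mathcal G'}(1/\tau),\tag{2}$$
$$\text{Option B:}\qquad\|\hat f-f_0\|\le C\tau\big(\rho_{\mathcal G}(\eta)+J_{\mathcal F}(1)\big),\tag{3}$$
where $C$ is universal. Only one of the two classes pays its regression rate, and we may choose which.

If $\mathcal G'$ is a sup-norm $b$-net of $\mathcal G$, then $\tau^2J_{\mathcal G'}(1/\tau)\le\tau\sqrt{\log|\mathcal G'|/m}$. Thus (2) also recovers the bound in which both classes pay their regression rates.

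## 4 Examples

### 4.1 Classes of Polynomial Entropy

Say that $(\mathcal F,\mathcal G)$ has *exponents $(p,q)$ with constant $A$* if the sup-norm entropies of $\mathcal F$ and $\mathcal G$ are at most $Av^{-p}$ and $Av^{-q}$ for $0<v\le1$. With $\bar q=\min(q,2)$, define
$$\mu_1=N^{-\frac1{2+\min(p,q)}},\qquad\mu_2=m^{-\frac1p},\qquad\mu_3=\Big(\frac{\tau^{\bar q}}m\Big)^{\frac1{2+q-\alpha\bar q}},\qquad \Delta^*=\min\Big\{1,\ \tau\max_i\mu_i^\alpha\Big\}.\tag{4}$$
Theorem 2 in Appendix B shows that $\Delta^*$ is the minimax rate over such pairs of classes, up to a logarithm when $q=2$.

The stage 1 term satisfies
$$\tau\mu_3^\alpha=\big(\tau m^{-\alpha/(2+q)}\big)^{(2+q)/(2+q-\alpha\bar q)}.$$
The expression in parentheses is what the first-stage regression rate would cost. The power exceeds one, so the new term is smaller whenever the old one is below one.

For $\alpha=1$ and fixed $\tau$, (4) reduces to the rate in the abstract. This includes $q=2$, where $\mu_1$ absorbs the logarithm. With $m=n$ and $p<q$, the worst-case guarantees compare as follows.

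| Bound | Error | $p=1,\ q=3$ |
|---|---|---|
| Xu et al. (2021) | $n^{-1/\max(4,2q)}$ at best | $n^{-1/6}$ |
| Localized bounds | $n^{-1/(2+q)}$ at best | $n^{-1/5}$ |
| CIV, and the lower bound | $n^{-1/\max(2+p,q)}$ | $n^{-1/3}$ |

The instrument class therefore has no effect on the rate as long as $p\le q\le p+2$.

### 4.2 Neural Networks

Suppose the treatment network has $d$ bounded parameters and is uniformly Lipschitz in them. Let the instrument network be a clipped ReLU network with bounded inputs, depth and Frobenius norms, and arbitrary width. Its worst-case Rademacher complexity is $O(m^{-1/2})$ (Golowich et al., 2018). Under Assumptions 1 and 2 with $\alpha=1$, (2) and Corollary 1 give
$$\|\hat f-f_0\|=\tilde O\big(\tau\sqrt{d/N}+\tau^2/\sqrt m\big).$$
By comparison, (1) is never below $\tau N^{-1/4}$, and the critical radius of such an instrument class can be of order $m^{-1/4}$.

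## 5 Conclusion

Regressing contrasts on the instrument attains the minimax rate under the assumptions used to analyze DFIV. Optimality here is over all pairs of classes with given exponents, and a particular pair may permit a faster rate. Two questions remain open: whether the logarithm at $q=2$ is needed, and whether a few adaptively chosen contrasts can replace the net in a practical training method.

## A Convergence of CIV

We prove one lemma for each stage and combine them in Theorem 1. In this appendix, $C$ denotes a universal constant that may change between occurrences.

### A.1 Properties of the entropy integral

The function $J_{\mathcal C}$ is concave and nondecreasing, with $J_{\mathcal C}(0)=0$. In particular, $J_{\mathcal C}(ca)\le cJ_{\mathcal C}(a)$ for $c\ge1$. Its perspective
$$Q_{\mathcal C}(\nu,r)=\nu J_{\mathcal C}(r/\nu),\qquad Q_{\mathcal C}(0,r)=0,$$
is therefore jointly concave, homogeneous of degree one, and nondecreasing in each argument.

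A subclass of $\mathcal C$ has entropy at most $H_{\mathcal C}(v/2)$ at scale $v$. Also $H_{\mathcal C-\mathcal C}(v)\le2H_{\mathcal C}(v/2)$, so $J_{\mathcal C-\mathcal C}\le3J_{\mathcal C}$.

### A.2 Generalization errors for the two stages

Let $P_k$ and $\|\cdot\|_k$ be the empirical mean and $L_2$ norm on i.i.d. points $w_1,\dots,w_k$, and let $P$ be the population mean. With independent uniform signs $\sigma_i$, write $\hat{\mathfrak R}(\mathcal L)=\mathbb E_\sigma\sup_{\ell\in\mathcal L}k^{-1}\sum_i\sigma_i\ell(w_i)$. We use two standard results.

**Proposition 1.**

(i) (Bartlett et al., 2005, Theorem 2.1.) If $|\ell|\le B$ and $P\ell^2\le s^2$ for all $\ell\in\mathcal L$, then with probability at least $1-2e^{-t}$,
$$\sup_{\ell\in\mathcal L}|(P_k-P)\ell|\le4\,\mathbb E\hat{\mathfrak R}(\mathcal L)+s\sqrt{2t/k}+3Bt/k.$$

(ii) (Dudley's bound, in the form of Srebro et al., 2010.) If $\|\ell\|_k\le R$ on $\mathcal L$, and $\mathcal N(v)$ is the covering number of $\mathcal L$ in $\|\cdot\|_k$, then
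$$\hat{\mathfrak R}(\mathcal L)\le\inf_{0\le a\le R}\Big\{4a+12\int_a^R\sqrt{\tfrac{\log\mathcal N(v)}k}\,dv\Big\}\le12\int_0^R\min\Big\{1,\sqrt{\tfrac{\log\mathcal N(v)}k}\Big\}dv.$$

The first lemma controls least squares through the unconditional noise level $\nu$. This matters because a small contrast may have large conditional variance on a rare event.

**Lemma 1.** There is a universal $K\ge4$ with the following property. Let $|W|\le2$ and $g_0=\mathbb E[W\mid Z]$. Let $\mathcal D$ be a class of functions bounded by $2$, let $g^*\in\mathcal D$, and let $t\ge1$. Suppose
$$\nu\ge\max\{r,\|W-g_0\|\},\qquad r\ge K\big(\|g^*-g_0\|+\sqrt{t/m}\big),\qquad r^2\ge KQ_{\mathcal D}(\nu,r).$$
Then, with probability at least $1-e^{-t}$ over $k=\lfloor m/3\rfloor$ observations, every $g\in\mathcal D$ with $P_k(W-g)^2\le P_k(W-g^*)^2+r^2/4$ satisfies $\|g-g^*\|\le r$.

*Proof.* We drop the subscript $\mathcal D$. Put $\xi=W-g^*$, so that $\|\xi\|\le2\nu$. For $u=g-g^*$, the excess loss is $\ell_u=u^2-2\xi u$. It satisfies $|\ell_u|\le16$ and $|\ell_u|\le8|u|$. For $s\ge r$, let
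$$U_s=\{u\in\mathcal D-g^*:\|u\|\le s\},\qquad\hat s=\sup_{u\in U_s}\|u\|_k,\qquad L=\hat s+\|\xi\|_k.$$
Since $\ell_u-\ell_{u'}=(u-u')(u+u'-2\xi)$, for $u,u'\in U_s$ we have
$$\|\ell_u-\ell_{u'}\|_k\le2L\max_i|u(z_i)-u'(z_i)|.$$
The loss class thus has empirical radius at most $8\hat s$, and entropy at most $H(v/(4L))$ at scale $v$. Proposition 1(ii) and a change of variables give
$$\hat{\mathfrak R}(\{\ell_u:u\in U_s\})\le CLJ(2\hat s/L)\le CQ(L,\hat s).\tag{5}$$

We next bound $\mathbb E\hat s$. The same calculation with $\xi$ replaced by zero gives $\hat{\mathfrak R}(\{u^2:u\in U_s\})\le C\hat sJ(1)$. By symmetrization,
$$(\mathbb E\hat s)^2\le\mathbb E\hat s^2\le s^2+CJ(1)\,\mathbb E\hat s,$$
so $\mathbb E\hat s\le s+CJ(1)$. Moreover $rJ(1)=Q(r,r)\le Q(\nu,r)\le r^2/K$. Hence $\mathbb E\hat s\le2s$ for large $K$.

Both $s$ and $\nu$ are at most $\nu s/r$. Jensen's inequality and the properties of $Q$ now yield
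$$\mathbb EQ(L,\hat s)\le Q(2s+2\nu,2s)\le Q(4\nu s/r,4s)=\frac{4s}rQ(\nu,r)\le\frac{4s^2}K.\tag{6}$$

For each $j\ge1$, apply Proposition 1(i) to the losses indexed by $U_s$, with $s=2^jr$ and confidence parameter $4^jt$. Their second moments are at most $64s^2$, and $\sqrt{4^jt/m}\le s/K$. By (5) and (6), for large $K$,
$$\sup_{u\in U_s}|(P_k-P)\ell_u|\le Cs^2/K\le s^2/16.$$
These bounds hold together outside an event of probability at most $\sum_{j\ge1}2e^{-4^jt}\le e^{-t}$.

Finally, let $\|u\|>r$, and choose $s=2^jr$ with $s/2<\|u\|\le s$. Then
$$P\ell_u=\|u\|^2-2\langle g_0-g^*,u\rangle\ge\|u\|^2/2.$$
It follows that $P_k\ell_u\ge\|u\|^2/4>r^2/4$, which proves the claim. ∎

Lemma 1 also shows that empirical nets generalize. Let $\mathcal C$ be $\mathcal F$ or $\mathcal G$. Apply the lemma with $W=g^*=0$, $\mathcal D=\mathcal C-\mathcal C$, $t=\log(8/\delta)$ and $\nu=r=C_0\rho_{\mathcal C}(\eta)$. Its conditions hold for a large universal $C_0$, because $J_{\mathcal D}(1)\le3\rho_{\mathcal C}(\eta)$. Let $\pi c$ be a net point within $\eta$ of $c$ on block 1. Then, with probability at least $1-\delta/8$,
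$$\|c-\pi c\|\le C_0\rho_{\mathcal C}(\eta)\qquad\text{for all }c\in\mathcal C.\tag{7}$$

The second lemma shows that stage 2 needs only one moderately accurate instrument in the dictionary.

**Lemma 2.** Let Assumption 1 hold. Condition on blocks 1 and 2, let $t\ge1$, and put $\gamma=J_{\mathcal F}(1)+\sqrt{(\log|\mathcal I|+t)/N}$. With probability at least $1-6e^{-t}$,
$$\|T(f_0-\hat f)\|^2\le\min_{g\in\mathcal I}\|g-T(f_0-\hat f)\|^2+C\gamma^2.$$

*Proof.* Fix $g\in\mathcal I$, so $|g|\le2$. On block 3 we have $\|fg\|_k\le\|g\|_k$ and
$$\|(f-f')g\|_k\le\|g\|_k\max_i|f(x_i)-f'(x_i)|.$$
Proposition 1(ii) therefore gives $\mathbb E\hat{\mathfrak R}(\{fg:f\in\mathcal F\})\le C\|g\|J_{\mathcal F}(1)$.

Apply Proposition 1(i), with confidence parameter $t+\log|\mathcal I|$, to this class and to the singletons $\{Yg\}$ and $\{g^2\}$. All these functions are bounded by $4$ and have second moment at most $4\|g\|^2$. By a union bound, with the stated probability, all $f\in\mathcal F$ and $g\in\mathcal I$ satisfy
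$$\Big|\hat L(f,g)-\langle T(f_0-f),g\rangle+\tfrac14\|g\|^2\Big|\le C(\gamma\|g\|+\gamma^2)\le\tfrac14\|g\|^2+C\gamma^2.$$
Taking $f=f_0$ gives $\max_g\hat L(f_0,g)\le C\gamma^2$. Since $1/m\le\gamma^2$, we also have $\max_g\hat L(\hat f,g)\le C\gamma^2$. Now take $f=\hat f$ and write $e=T(f_0-\hat f)$. For every $g\in\mathcal I$,
$$\tfrac12\big(\|e\|^2-\|g-e\|^2\big)=\langle e,g\rangle-\tfrac12\|g\|^2\le C\gamma^2.\qquad∎$$

### A.3 Convergence proof

**Theorem 1.** Let Assumption 1 hold, and write $\Delta=\|\hat f-f_0\|$ and $\mu=\|T(\hat f-f_0)\|$. With probability at least $1-\delta$, Option A satisfies
$$\mu^2\le C\big(\rho_{\mathcal F}(\eta)+b\big)^2+CQ_{\mathcal G'}(\Delta,\mu).\tag{8}$$
With the same probability, Option B satisfies
$$\mu\le C\big(\rho_{\mathcal G}(\eta)+J_{\mathcal F}(1)\big).\tag{9}$$
If Assumption 2 also holds with $\alpha=1$, then (2) and (3) hold on the respective events.

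*Proof.* Put $t=\log(8/\delta)$. For Option A, write $\rho=\rho_{\mathcal F}(\eta)$ and $Q=Q_{\mathcal G'}$, and condition on block 1. For a large universal $C_1$, call a contrast $h\in\mathcal F_\eta-\mathcal F_\eta$ *visible* if
$$\|Th\|\ge C_1(\rho+b)\qquad\text{and}\qquad\|Th\|^2\ge C_1Q(\|h\|,\|Th\|).$$
For each visible $h$, apply Lemma 1 on block 2 with
$$W=h(X),\qquad\mathcal D=\mathcal G'-\mathcal G',\qquad\nu=\|h\|,\qquad r=\|Th\|/4,$$
with confidence parameter $t+2H_{\mathcal F}(\eta)$, and with $g^*$ chosen so that $\|g^*-Th\|\le2b+\rho$. The first condition of the lemma holds because conditional expectation is an orthogonal projection. Visibility gives the other two, and also $1/m\le r^2/4$.

There are at most $e^{2H_{\mathcal F}(\eta)}$ contrasts. Hence, with probability at least $1-e^{-t}$,
$$\|\hat g_h-Th\|\le r+r/K\le\|Th\|/2\qquad\text{for every visible }h.\tag{10}$$
The events (7), (10) and that of Lemma 2 hold together with probability at least $1-\delta$. In Lemma 2 we have $\gamma\le3\rho$.

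Suppose (8) fails on this intersection, with a sufficiently large constant. Then $2C_0\rho\le\mu/10$. By (7), the contrast $h=\pi f_0-\pi\hat f$ is within $\mu/10$ of $f_0-\hat f$. Since $\mu\le\Delta$,
$$0.9\mu\le\|Th\|\le1.1\mu,\qquad\|h\|\le1.1\Delta,\qquad Q(\|h\|,\|Th\|)\le1.1\,Q(\Delta,\mu).$$
The failure of (8) therefore makes $h$ visible. By (10),
$$\|\hat g_h-T(f_0-\hat f)\|\le0.55\mu+0.1\mu=0.65\mu.$$
Lemma 2 now gives $\mu^2\le\mu^2/2+C\rho^2$, where $C$ does not depend on the constant in (8). This is a contradiction, so (8) holds.

For Option B, (7) shows that $\pi(Tf_0)-\pi(T\hat f)\in\mathcal I$ is within $2C_0\rho_{\mathcal G}(\eta)$ of $T(f_0-\hat f)$. Since $\log|\mathcal I|\le2H_{\mathcal G}(\eta)$, Lemma 2 gives (9).

Finally, if $\Delta\le\tau\mu$, then $Q(\Delta,\mu)\le\mu\tau J_{\mathcal G'}(1/\tau)$. Solving (8) for $\mu$ and multiplying by $\tau$ gives (2). Multiplying (9) by $\tau$ gives (3). ∎

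To compare with (1), define the worst-case Rademacher complexity
$$\mathfrak R(\mathcal C)=m^{-1/2}+\sup_{w_1,\dots,w_m}\mathbb E_\sigma\sup_{c\in\mathcal C}\frac1m\sum_{i=1}^m\sigma_ic(w_i).$$

**Corollary 1.** Every $[-1,1]$-valued class satisfies $J_{\mathcal C}(1)\le C\mathfrak R(\mathcal C)\log^2m$. If Assumptions 1 and 2 hold with $\alpha=1$, and $n\ge m$, then Option A with $\mathcal G'=\mathcal G$ and a suitable $\eta$ satisfies, with probability at least $1-\delta$,
$$\|\hat f-f_0\|\le C\tau\sqrt{\mathfrak R(\mathcal F)\log m+\frac{\log(8/\delta)}m}+C\tau^2\,\mathfrak R(\mathcal G)\log^2m.$$

*Proof.* We pass through the fat-shattering dimension, as in Srebro et al. (2010). Suppose $d\le m$ points are shattered with margin $v/4$. Repeat each point $\lfloor m/d\rfloor$ times. Adding further points cannot decrease the expected supremum of the unnormalized sum, so Khintchine's inequality gives
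$$m\mathfrak R(\mathcal C)\ge\frac v4\,d\sqrt{\lfloor m/d\rfloor/2}\ge\frac v8\sqrt{dm}.$$
Thus $d\le64m\mathfrak R(\mathcal C)^2/v^2$.

A $[-1,1]$-valued class on $m$ points with fat-shattering dimension $d$ at margin $v/4$ has entropy at most $C(1+d)\log^2(2m/v)$ at scale $v\le1$ in the maximum metric (Anthony and Bartlett, 1999, Theorem 12.8). Hence
$$H_{\mathcal C}(v)\le Cm\,\mathfrak R(\mathcal C)^2v^{-2}\log^2m\qquad\text{for }1/m\le v\le1.$$
Integration proves the first claim. For the second, use (2) with $\eta=\sqrt{\mathfrak R(\mathcal F)\log m}$. If this value exceeds one, the claim follows from $\|\hat f-f_0\|\le2$. ∎

## B Minimax Optimality of CIV

We first record the mixture argument used for the lower bounds. It is standard in minimax testing (Ingster and Suslina, 2003).

**Lemma 3.** Let $P_1,\dots,P_D$ have densities $1+\ell_j$ with respect to $P_\circ$. Suppose the $\ell_j$ are orthogonal in $L_2(P_\circ)$ and $P_\circ\ell_j^2\le\beta$. For a sample size $k'$ with $D\ge100e^{k'\beta}$, the mixture $D^{-1}\sum_jP_j^{\otimes k'}$ is within total variation $1/20$ of $P_\circ^{\otimes k'}$.

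*Proof.* The chi-square divergence equals
$$D^{-2}\sum_{i,j}(1+P_\circ\ell_i\ell_j)^{k'}-1\le e^{k'\beta}/D\le1/100.$$
Total variation is at most half its square root. ∎

**Theorem 2.** Let $p,q>0$ and $\alpha\in(0,1]$, and let $\Delta^*$ be given by (4).

(a) Let $(\mathcal F,\mathcal G)$ have exponents $(p,q)$ with constant $A$, where $q\ne2$. There is a tuning of CIV such that, for every law satisfying Assumptions 1 and 2, with probability at least $1-\delta$,
$$\|\hat f-f_0\|\le C(p,q,A)\,\Delta^*\sqrt{\log(8/\delta)}.$$
For $q=2$, the same holds with an extra factor $\log m$.

(b) There is $A_0(p,q)$ such that the following holds for all $m,n$ and $\tau\ge320$. There are classes with exponents $(p,q)$ and constant $A_0$ for which every estimator has
$$\Pr\big(\|\hat f-f_0\|\ge\Delta^*/480\big)\ge2/5$$
under some law satisfying Assumptions 1 and 2. The classes have the DFIV form of Section 2.2, with scalar features.

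*Proof of (a).* Here $\lesssim$ hides constants depending on $p,q,A$. We may assume $\Delta^*<1$, so each $\mu_i<1$. Take $\eta=\mu_1$. By Assumption 2, it suffices to show $\mu\lesssim\max_i\mu_i\sqrt{\log(8/\delta)}$.

If $q\le p$, use Option B. Then $\rho_{\mathcal G}(\eta)\lesssim\mu_1\sqrt{\log(8/\delta)}$, and direct integration gives
$$J_{\mathcal F}(1)\lesssim m^{-1/p}+m^{-1/2}\log m\lesssim\mu_2+\mu_1.$$
The claim follows from (9).

If $p<q$, use Option A, for which $\rho_{\mathcal F}(\eta)\lesssim\mu_1\sqrt{\log(8/\delta)}$. We will choose $b\le\mu_3$. By (8), it then suffices to show that $\mu^2\lesssim Q_{\mathcal G'}(\Delta,\mu)$ implies $\mu\lesssim\mu_3$.

For $q<2$, take $\mathcal G'=\mathcal G$. Then $J_{\mathcal G}(a)\lesssim m^{-1/2}a^{1-q/2}$ for $a\le1$, so
$$\mu^2\lesssim m^{-1/2}\Delta^{q/2}\mu^{1-q/2}\le m^{-1/2}\tau^{q/2}\mu^{1-q/2+\alpha q/2}.$$
This rearranges to $\mu\lesssim\mu_3$.

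For $q>2$, let $\mathcal G'$ be a smallest sup-norm $b$-net of $\mathcal G$, with $b=\mu_3$. Then $H_{\mathcal G'}(v)\lesssim\max(v,b)^{-q}$, and so $J_{\mathcal G'}(1)\lesssim m^{-1/2}b^{1-q/2}$. Since $\tau m^{-1/2}=b^{1+q/2-\alpha}$,
$$\mu^2\lesssim\tau\mu^\alpha m^{-1/2}b^{1-q/2}=\mu^\alpha b^{2-\alpha},$$
which gives $\mu\lesssim b$. For $q=2$, the same choice yields an extra factor $\log m$ in $J_{\mathcal G'}(1)$. ∎

*Proof of (b).* We give one construction for each $\mu_i$, and use the one for which $\mu_i$ is largest. In this proof, set
$$\mu=\min\{\mu_i,\tau^{-1/\alpha}\},\qquad\Delta=\tau\mu^\alpha/80=\Delta^*/80.$$
Then $4\mu\le\Delta\le1/80$.

*Common setup.* Index the hypotheses by $a=(s,j)\in\{\pm1\}\times\{1,\dots,D\}$. Under a reference law $P_\circ$, the variables $U,W,W'$ and $(\chi_a)_a$ are independent uniform signs. Hypothesis $P_a$ has density $1+\ell_a$ and structural function $\psi_a$.

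Let $\Psi=\{\psi_a\}$, and let $\Phi$ collect the functions $T\psi_{a'}$ under all hypotheses, so $|\Phi|\le4D^2$. Define
$$\mathcal F=\{u\psi:|u|\le1,\ \psi\in\Psi\},\qquad\mathcal G=\{u\phi:|u|\le1,\ \phi\in\Phi\}.$$
At scale $v\le1$, the entropies of these classes exceed those of $\Psi$ and $\Phi$ at scale $v/2$ by at most $\log(5/v)$.

In each construction, the law of only one of the two samples depends on $a$. Write $k'$ for its size, let $\beta=P_\circ\ell_a^2$, and take $D=\lceil100e^{k'\beta}\rceil$. Then $\log D\le k'\beta+5$.

*Construction 1.* Let $Z=(\chi_a)_a$, $X=(Z,U,W)$ and
$$\psi_a=\tfrac14(1+W+s\Delta U+\mu\chi_a).$$
If $n\le m$, take $Y=(1+W')/4$ and $\ell_a=\mu W'\chi_a$. Then $T\psi_{a'}=(1+\mu\chi_{a'})/4$. If $m<n$, take $Y=1/4$ and $\ell_a=-\mu W\chi_a$. Then $T\psi_{a'}=(1+\mu\chi_{a'}-\mu\chi_a)/4$.

In both cases $k'\beta=N\mu^2\le\mu^{-\min(p,q)}$, because $\mu\le\mu_1$. Each of $\Psi$ and $\Phi$ is covered by two sup-norm balls of radius $\mu$. At smaller scales, their entropies are at most $\log(4D^2)\le C\mu^{-\min(p,q)}$. The classes therefore have the required exponents.

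*Construction 2.* Let $Z=W$, $X=(W,U,(\chi_a)_a)$ and $Y=1/4$. Take
$$\psi_a=\tfrac14\big(1+s\Delta U+\mu W(\chi_a-\tfrac12)\big),\qquad\ell_a=\chi_a/2.$$
Under $P_a$ we have $T\psi_a=1/4$, and $T\psi_{a'}=1/4-\mu W/8$ for $a'\ne a$. Thus $|\Phi|=2$. The set $\Psi$ is covered by two balls of radius $\mu$, and $k'\beta=m/4\le\mu^{-p}$. The exponents follow as before.

*Construction 3.* Let $\kappa=1$ if $q<2$, and $\kappa=\Delta$ if $q\ge2$. Put $\theta=\mu/\Delta\le1/4$. Add to $P_\circ$ an independent Bernoulli variable $B$ with mean $\Delta^2/\kappa^2$. Let $Z=(B,(\chi_a)_a)$, $X=(B,U,W)$ and $Y=1/4$. Take
$$\psi_a=\tfrac14(1+W+s\kappa BU),\qquad\ell_a=\theta B\chi_a(U-s\kappa W).$$
Here $|\Psi|=2$. Under $P_a$,
$$\mathbb E[U\mid Z]=\theta B\chi_a,\qquad\mathbb E[W\mid Z]=-s\kappa\theta B\chi_a.$$
Hence $T\psi_a=1/4$, while the other element of $\Psi$ has image $1/4-s\kappa\theta B\chi_a/2$. The set $\Phi$ lies in one ball of radius $\kappa\theta$.

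The inequality $\mu\le\mu_3$ is equivalent to $m\mu^{2+q}\le(80\Delta)^{\bar q}$. For either choice of $\kappa$, it gives
$$k'\beta\le2m\mu^2/\kappa^2\le12800\,(\kappa\theta)^{-q}.$$
The classes again have the required exponents.

*Checking the assumptions.* In all three constructions $|\psi_a|\le1$ and $T\psi_a=\mathbb E[Y\mid Z]$ under $P_a$, so Assumption 1 holds. Under $P_a$, every $\psi\in\Psi$ has mean $1/4$, and every $\psi\ne\psi_a$ satisfies
$$\|\psi-\psi_a\|\le\Delta,\qquad\|T(\psi-\psi_a)\|\ge\mu/8.$$
Let $f=u\psi\in\mathcal F$ and $r=\|T(f-\psi_a)\|\le2$. Comparing means gives $|u-1|\le4r$, so $\|f-\psi\|\le4r$. If $\psi\ne\psi_a$, then $\mu/8\le5r$, and hence $\Delta\le\tau r^\alpha/2$. Whether or not $\psi=\psi_a$,
$$\|f-\psi_a\|\le(8+\tau/2)\,r^\alpha\le\tau r^\alpha.$$
This is Assumption 2.

*Reduction to testing.* In each construction the $\ell_a$ are orthogonal. By Lemma 3, the data mixtures over $j$ for $s=1$ and $s=-1$ are within total variation $1/10$. Every rule for guessing $s$ therefore has average error probability at least $9/20$.

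Functions $\psi_a$ with opposite signs $s$ are at distance at least $\Delta/2$ in $L_2(P_\circ)$. Also $|\ell_a|\le1/2$, so $\|\cdot\|_{L_2(P_\circ)}\le\sqrt2\,\|\cdot\|_{L_2(P_a)}$. If $\|\hat f-\psi_a\|_{L_2(P_a)}<\Delta/6$, the element of $\Psi$ nearest to $\hat f$ in $L_2(P_\circ)$ thus has the correct sign. Under some $P_a$, the error is therefore at least $\Delta/6=\Delta^*/480$ with probability at least $9/20$. ∎

**Remark.** The supremum over designs in Corollary 1 cannot be dropped. Take Construction 3 with $\kappa=\alpha=1$, fixed $\tau$, any $\Delta\in[m^{-1/4},1/80]$, and $\mu=80\Delta/\tau$. The assumptions and the testing argument are unaffected. Every function in $\mathcal G$ is constant outside $\{B=1\}$, so its expected empirical Rademacher complexity is $O(\Delta^2)$. Yet every estimator has error of order $\Delta$. For data-dependent complexities, a square root as in (1) is unavoidable.

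## C Failure of Separate First-Stage Regressions

We now show that no sharper analysis of DFIV can give (2). By DFIV we mean the exact unregularized estimator of Section 2.2, which is the one analyzed in (1).

**Proposition 2.** Fix $q>0$ and let $m=n\to\infty$. There are models with two candidate treatment features that satisfy Assumptions 1 and 2 with $\alpha=1$ and $\tau=\sqrt2$. Their sup-norm entropies are $O(\log(2/v))$ for $\mathcal F$ and $O(v^{-q})$ for $\mathcal G$, uniformly in $m$. On these models, DFIV has error at least $c\,m^{-1/(2+q)}$ with probability tending to one, for some $c>0$. CIV has error $O_P(m^{-1/q}+m^{-1/2}\log m)$.

*Proof.* Let $W,\chi_0,\dots,\chi_D$ be independent uniform signs, with $D=\lceil\exp(m^{q/(2+q)})\rceil$. Put $Z=(\chi_0,\dots,\chi_D)$, $X=(\chi_0,W)$ and $Y=1/8$. Let $P_m$ be the stage 1 empirical mean, and define
$$S=\max_{1\le j\le D}P_m[W\chi_j],\qquad s=\mathbb ES,\qquad\lambda=7s/4.$$
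The variable $S$ is a maximum of $D$ independent averages of signs, and $\log D=o(m)$. Standard binomial tail bounds give $s\asymp\sqrt{\log D/m}\asymp m^{-1/(2+q)}$. By bounded differences, $S=s+O_P(m^{-1/2})=s(1+o_P(1))$.

The treatment features are $\psi_0=(1+W)/4$ and $\psi_1=(1+W+s\chi_0)/4$. The instrument features are $(1+d)/2$, where
$$d\in\{0,\ s\chi_0,\ \lambda\chi_1,\dots,\lambda\chi_D\}.$$
Both linear weights range over $[-1,1]$, and $f_0=\psi_0/2$. Assumption 1 holds for large $m$. Assumption 2 holds with $\tau=\sqrt2$, because $1,W,\chi_0$ are orthonormal and $T$ removes only the $W$ component. The entropy bounds follow as in Appendix B, since $\log D\asymp s^{-q}$.

In stage 1, the response is $R/4$, where $R=1+W+e$ and $e\in\{0,s\chi_0\}$. Uniformly in $d$, the quantities $P_md$, $P_m[Rd]$ and $P_md^2$ are $O_P(s^2)$, while $P_mR=1+o_P(1)$. The fitted weight therefore tends to $1/2$, so its constraint is inactive. Stage 1 selects the $d$ maximizing
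$$\frac{(P_m[R(1+d)])^2}{(P_mR)^2\,P_m(1+d)^2}=1+2P_m[(W+e)d]-P_md^2+o_P(s^2).$$
After subtracting one and dividing by $s^2$, this criterion has the following limits in probability.

| Response | $d=0$ | $d=s\chi_0$ | best $d=\lambda\chi_j$ |
|---|---|---|---|
| $\psi_0$ | $0$ | $-1$ | $7/16$ |
| $\psi_1$ | $0$ | $1$ | $7/16$ |

With probability tending to one, the correct feature $\psi_0$ is thus fitted with a spurious $d=\lambda\chi_j$, while $\psi_1$ is fitted with $d=s\chi_0$.

In stage 2, the optimal weight $u$ also tends to $1/2$. Since the stage 2 sample is independent of the selected $d$, the minimized loss is
$$\frac1{64}\cdot\frac{\tilde Pd^2-(\tilde Pd)^2}{\tilde P(1+d)^2}=\frac{\|d\|^2}{64}\,(1+o_P(1)).$$
Because $\lambda>s$, DFIV selects $\psi_1$ with probability tending to one. The $\chi_0$ component of its error then has norm $|u|s/4\ge s/10$.

The bound for CIV follows from (2) with $\eta=1/m$ and $\mathcal G'=\mathcal G$. ∎
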